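# Mutual Projections Can Turn AdaBelief into an Ascent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aida extends AdaBelief by projecting the gradient and its momentum onto each other $K$ times in every layer, in order to narrow the range of the adaptive stepsizes. We study when this extension is safe under additive i.i.d. gradient noise. We consider even $K\ge2$ (the default is $K=2$), $\beta_2\ge1/2$, the common stepsize $\eta/\sqrt t$, and objectives that are bounded below and have bounded Lipschitz gradients. Firstly, AdaBelief converges under every symmetric noise with a finite third moment, whereas Aida can diverge to infinity on a strictly convex function of two variables under bounded symmetric noise. Secondly, Aida with exact projections can diverge under Gaussian noise, in a layer of width $O((1-\beta_2)^{-4})$ and stepsize range $O((1-\beta_2)^{-2})$. Thirdly, both orders are optimal. Under nondegenerate Gaussian noise, Aida with exact projections converges if every layer has width at most $c(1-\beta_2)^{-4}$ or range at most $c(1-\beta_2)^{-2}$. The constants in these thresholds depend only on $\beta_1$ and $K$.

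## I. Introduction

Adam [1] and its variants divide a moving average $m_t$ of the gradients $g_t$ by the square root of a second momentum. AdaBelief [2] builds the second momentum from $(m_t-g_t)^2$. Zhang, Niwa and Kleijn [3] proposed to shorten $m_t$ and $g_t$ first, which pushes the adaptive stepsizes towards a common upper limit. Their method is

$$
[\textbf{Aida}]\quad\begin{cases}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t=\beta_2v_{t-1}+(1-\beta_2)\big(m_t^{(K)}-g_t^{(K)}\big)^2+\epsilon,\\
\theta_t=\theta_{t-1}-\eta_tu_t,\qquad u_t=\dfrac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}},
\end{cases}\tag{1}
$$

with $m_0=v_0=0$. Within each layer, the pair $(m^{(0)},g^{(0)})=(m_t,g_t)$ undergoes $K$ mutual projections,

$$
m^{(k+1)}=\frac{\langle m^{(k)},g^{(k)}\rangle}{\|g^{(k)}\|^2+\xi}\,g^{(k)},\qquad
g^{(k+1)}=\frac{\langle m^{(k)},g^{(k)}\rangle}{\|m^{(k)}\|^2+\xi}\,m^{(k)}.\tag{2}
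$$

Here $\xi\ge0$ is a numerical safeguard, set to $10^{-20}$ in [3]. We call the projections *exact* if $\xi=0$. The choice $K=0$ gives AdaBelief.

The experiments in [3] favor Aida over AdaBelief. The analysis there concerns noiseless gradients, and assumes bounded iterates and a nondecreasing $v_t$. We ask how far a guarantee can be extended to noisy gradients without these assumptions.

Reddi, Kale and Kumar [4] showed that Adam can fail on convex problems. Heilman and Mohanty [5] extended such examples to all momentum parameters and to several variants of Adam. The stochastic examples in both papers use skewed noise. Zhang et al. [6] showed that taking $\beta_2$ close enough to one for a given problem restores convergence to a neighborhood of stationary points. The closest work to ours is the symmetry theorem of Dereich, Do, Jentzen and von Wurstemberger [7]. For quadratic losses with two-point data, they prove that Adam converges to the minimizer exactly when the data are symmetric. They also bound Adam's bias on strongly convex problems by a term of order $1-\beta_2$, for large batches.

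These results suggest that symmetric noise is harmless. For Aida it is not, because (2) couples the coordinates of a layer. We make three contributions.

Firstly, we separate Aida from AdaBelief. AdaBelief converges under all symmetric noise with a finite third moment (Proposition 1). For every parameter choice allowed below, including every $\xi\ge0$, Aida diverges on a two-dimensional problem with bounded symmetric noise (Theorem 1).

Secondly, we show that Aida with exact projections can move uphill even under Gaussian noise (Theorem 2). The example has width of order $(1-\beta_2)^{-4}$ and stepsize range $O((1-\beta_2)^{-2})$.

Thirdly, we prove that Aida with exact projections converges below either threshold, for every nondegenerate Gaussian covariance (Theorem 3). Thus, up to constants, the scaling $1-\beta_2\lesssim d^{-1/4}$ is necessary and sufficient for a guarantee over all such problems with a layer of width $d$.

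**Notations and assumptions.** Norms are Euclidean. Products, powers and scalar functions of vectors act elementwise, and $x[i]$ is the $i$th entry of $x$. Projection onto the zero vector gives zero. Throughout,

$$g_t=\nabla f(\theta_{t-1})+z_t,\qquad \eta_t=\eta/\sqrt t,$$

where the $z_t$ are i.i.d. and *symmetric*, meaning that $z_t$ and $-z_t$ have the same law. We assume $0<\beta_1<1$, $1/2\le\beta_2<1$ and $\epsilon>0$, and "Aida" means (1) with even $K\ge2$. We write

$$\delta=1-\beta_2,\qquad\bar\epsilon=\epsilon/\delta,\qquad\phi(x)=(\bar\epsilon+x)^{-1/2}.$$

A function is *regular* if its gradient is bounded and Lipschitz. In Lemma 2, Theorems 2 and 3, and their proofs, the positive constants $c,C$ depend only on $\beta_1$ and $K$. Elsewhere they may depend on the problem.

## II. Impact of the Projections on the Mean Update

Each step of (2) is an orthogonal projection onto some vector $y$, multiplied by $\|y\|^2/(\|y\|^2+\xi)$. For even $K$ it follows that

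$$m^{(K)}=\lambda m,\qquad g^{(K)}=\lambda'g,\qquad0\le\lambda,\lambda'\le\cos^K\angle(m,g).\tag{3}$$

Both scalars equal $\cos^K\angle(m,g)$ when $\xi=0$. In general they are continuous functions of $(|\cos\angle(m,g)|,\|m\|,\|g\|)$ on $(0,1]\times(0,\infty]^2$, with value one at $(1,\infty,\infty)$.

To find the direction in which the method moves, freeze the true gradient at $\mu$ and extend the noise to all $t\in\mathbb Z$. Put

$$n_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jz_{t-j},\qquad e_t=n_t-z_t.$$

The momentum and gradient are then $\mu+n_t$ and $\mu+z_t$. Let $X_t$ be the vector $(m^{(K)}-g^{(K)})^2$ computed from this pair, and let $V_t=\delta\sum_{j\ge0}\beta_2^jX_{t-j}$. For exact projections, each layer satisfies

$$X_t=w_t(\mu)\,e_t^2,\qquad w_t(\mu)=\cos^{2K}\angle(\mu+n_t,\mu+z_t).\tag{4}$$

The *mean update* is

$$h(\mu)=\mathbb E[(\mu+n_0)\phi(V_0)]=p(\mu)\mu+b(\mu),\tag{5}$$

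where $p(\mu)=\mathbb E\phi(V_0)$ is the vector of mean adaptive stepsizes and $b(\mu)=\mathbb E[n_0\phi(V_0)]$ is the bias. This is the analogue of the Adam vector field of Dereich and Jentzen [8]. Symmetry of the noise gives $h(-\mu)=-h(\mu)$. Since $\mathbb E[n_0X_{-j}]=\beta_1^j\,\mathbb E[n_0X_0]$, we also have

$$\mathbb E[n_0V_0]=\frac{\delta}{1-\beta_1\beta_2}\,\mathbb E[n_0X_0].\tag{6}$$

We say that a method **converges** on $f$ if, for every $\theta_0$ and $\eta>0$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|^2=O\!\left(\frac{\log^2T}{\sqrt T}\right),\tag{7}$$

with a problem-dependent constant. Our counterexamples use

$$f_{\mu,r}(\theta)=\sqrt{1+\langle\mu,\theta\rangle^2}+r\sqrt{1+\|\theta\|^2}.$$

For $r>0$ this function is regular, strictly convex and coercive, with minimizer $0$. We say that a method **diverges** on $f_{\mu,r}$ if there is an $R$ such that

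$$\mathbb P\Big(\liminf_{T\to\infty}\frac{\langle\mu,\theta_T\rangle}{\sqrt T}>0\Big)\to1\quad\text{as}\quad\frac{\langle\mu,\theta_0\rangle-R}{\eta}\to\infty.$$

This covers any $\eta$ with a distant start, and any start in a half-space with a small $\eta$. On this event the loss grows at least like $\sqrt T$, at both the last and the averaged iterate.

The following lemma uses the standard averaging idea of stochastic approximation [9]. It is proved in Appendix A.

**Lemma 1.**

(a) *Suppose that $K=0$ and $\mathbb E\|z_0\|^3<\infty$, or that $\xi=0$ and the noise is nondegenerate Gaussian. Let $f$ be regular and $\chi>0$. If $f$ is bounded below and $\langle\mu,h(\mu)\rangle\ge\chi\|\mu\|^2$ for all $\mu$ in the range of $\nabla f$, then (7) holds. It also holds if $f$ is bounded above and $\langle\mu,h(\mu)\rangle\le-\chi\|\mu\|^2$ on that range.*

(b) *Consider one layer with $\mathbb E\|z_0\|^4<\infty$. Suppose that $\mu+n_0$ and $\mu+z_0$ are almost surely nonzero and that $\langle\mu,h(\mu)\rangle<0$. Then Aida diverges on $f_{\mu,r}$ for all sufficiently small $r>0$.*

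**Proposition 1.** *Under symmetric noise with a finite third moment, AdaBelief converges on every regular function that is bounded below.*

*Proof.* For $K=0$ we have $X_t=e_t^2$. Thus $V_0$ does not depend on $\mu$ and is unchanged when all the noise is negated. Hence $b=0$, and $p$ is a constant vector with positive entries. Apply Lemma 1(a). ∎

The published AdaBelief adds a second $\epsilon$ outside the square root. This replaces $\phi$ by another positive, bounded Lipschitz function, and the proof is unchanged.

For Aida, the weight (4) depends on $\mu$ and the cancellation fails. To quantify the failure, consider one layer with noise $N(0,\Sigma)$, where $\Sigma\succ0$. Put

$$\sigma_i^2=\Sigma_{ii},\qquad\sigma^2=\operatorname{tr}\Sigma,\qquad\bar p_i=(\bar\epsilon+\sigma_i^2)^{-1/2},\qquad\kappa=\frac{\max_i\bar p_i}{\min_i\bar p_i}.$$

For a fixed coordinate $i$, hats denote normalization: $\hat n_t=n_t[i]/\sigma_i$, $\hat e_t=e_t[i]/\sigma_i$, $\hat X_t=X_t[i]/\sigma_i^2$ and $\hat V_t=V_t[i]/\sigma_i^2$.

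**Lemma 2.** *For Aida with $\xi=0$ and this Gaussian noise, the following hold for every $\mu$ and $i$.*

(a) *$c\,\bar p_i\le p(\mu)[i]\le C\,\bar p_i$.*

(b) *If $\psi\in C^2(0,\infty)$ and $|\psi'(x)|+|\psi''(x)|\le M(x^{-3}+x)$, then*
$$|\mathbb E[\hat n_0\psi(\hat V_0)]|\le CM\delta\|\mu\|/\sigma.$$

The proof is in Appendix B. By (a), $\kappa$ is the ratio of the largest to the smallest mean stepsize, up to constants. We call it the *stepsize range* of the layer.

In (b), take $\psi(x)=(\hat\epsilon+x)^{-1/2}$ with $\hat\epsilon=\bar\epsilon/\sigma_i^2$. Since $\hat\epsilon+x\ge(\hat\epsilon+1)\min(1,x)$, we may use $M=C(1+\hat\epsilon)^{-1/2}=C\bar p_i\sigma_i$. Therefore

$$|b(\mu)[i]|\le C\delta\,\bar p_i\sigma_i\,\|\mu\|/\sigma.\tag{8}$$

## III. Design of the Counterexamples

### A. Motivation

Suppose that the first coordinate is very noisy. Its stepsize is then small, so its gradient produces little descent. That gradient still changes the angle in (4), and with it the second momentum of every other coordinate in the layer.

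Now take a quiet coordinate whose noise is positively correlated with that of the first. We arrange for its positive fluctuations to receive more weight in the second momentum than its negative ones. Its mean update then has a negative bias. If its true gradient is small and positive, this coordinate moves uphill. Both constructions make this ascent exceed the descent in the first coordinate.

### B. On a layer of width two

**Theorem 1.** *For every $\beta_1\in(0,1)$, $\beta_2\in[1/2,1)$, $\epsilon>0$, $\xi\ge0$ and even $K\ge2$, there are a bounded symmetric noise on $\mathbb R^2$ and a function $f_{\mu,r}$ with $r>0$ on which single-layer Aida diverges and AdaBelief converges.*

*Proof.* With probability $1/2$, let $z_t=(\Lambda U_t,0)$ with $U_t$ uniform on $[-1,1]$, and call the step a *spike*. Otherwise set $U_t=0$ and let $z_t=\pm(A,s)$ with equal probabilities. Take $\mu=(A,\nu)$ with $0<\nu<s$. We will choose the positive parameters in the order $s,\nu,A,\Lambda$.

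Put $\bar U_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jU_{t-j}$, which is almost surely nonzero. The frozen momentum is $(\Lambda\bar U_t,0)+O(1)$ as $\Lambda\to\infty$. The scalars in (3) therefore have almost sure limits that depend only on the type of step:

- On a spike, both tend to $1$.
- If $z_t=-(A,s)$, the gradient is $(0,\nu-s)$, and both tend to $0$.
- If $z_t=(A,s)$, the gradient is $(2A,\nu+s)$. Both tend to constants, which in turn tend to $1$ as $A\to\infty$.

*First coordinate.* Write $\lambda_t,\lambda_t'$ for the limits as $\Lambda\to\infty$. The first entry of $(\mu+n_0)\phi(V_0)$ tends almost surely to

$$\bar U_0\Big(\delta\sum_{j\ge0}\beta_2^j\big(\lambda_{-j}\bar U_{-j}-\lambda'_{-j}U_{-j}\big)^2\Big)^{-1/2}.$$

This variable changes sign when all the $U_t$ are negated.

To pass to expectations, call a step *good* if $|U_t|$, $|\bar U_t|$ and $|\bar U_t-U_t|$ are all at least $c$. Given the past and a spike, each condition excludes an interval of length $O(c)$ for $U_t$. For small $c$, each step is thus good with conditional probability at least $1/3$. The age $L$ of the latest good step satisfies $\mathbb P(L\ge j)\le(2/3)^j$.

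For large $\Lambda$, every good step has $X_t[1]\ge c'\Lambda^2$. The first entry is then dominated by $C\beta_2^{-L/2}$, which is integrable because $\frac23\sqrt2<1$. Hence $h(\mu)[1]\to0$ as $\Lambda\to\infty$.

*Second coordinate.* Here all quantities are bounded. Letting $\Lambda\to\infty$ and then $A\to\infty$ gives

$$X_t[2]\to X_t^\circ=\mathbf 1\{z_t[2]\ne-s\}\,e_t[2]^2,\qquad h(\mu)[2]\to p^\circ\nu+b^\circ,$$

where $p^\circ$ and $b^\circ$ do not depend on $\nu$. The variable $y=n_{-1}[2]/s$ is symmetric with variance $(1-\beta_1)/(2+2\beta_1)$. By symmetry, spikes contribute nothing to $\mathbb E[n_0[2]X_0^\circ]$, so

$$\mathbb E\big[n_0[2]X_0^\circ\big]=\frac{s^3\beta_1^2}{4}\,\mathbb E\big[(\beta_1y+1-\beta_1)(y-1)^2\big]=s^3\,\frac{\beta_1^2(1-\beta_1)(3-\beta_1)}{8(1+\beta_1)}.$$

Expand $\phi$ at zero and use (6), which holds equally for $X^\circ$. Since $\phi'(0)<0$, we get $b^\circ=-c''s^3+O(s^5)$ with $c''>0$.

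Choose $s$ so that $b^\circ<0$, and $\nu\in(0,s)$ so that $p^\circ\nu+b^\circ<0$. Next choose $A$ so that $\lim_{\Lambda\to\infty}h(\mu)[2]<0$. For large $\Lambda$,

$$\langle\mu,h(\mu)\rangle=A\,h(\mu)[1]+\nu\,h(\mu)[2]<0.$$

Both $\mu+n_0$ and $\mu+z_0$ are almost surely nonzero. Lemma 1(b) and Proposition 1 complete the proof. ∎

### C. On a wide layer with Gaussian noise

The preceding example switches between two noise scales. With Gaussian noise, we obtain the same effect from many quiet coordinates.

**Theorem 2.** *Let $\xi=0$. There is $C_0=C_0(\beta_1,K)$ such that, for every $\beta_2\in[1/2,1)$, $\epsilon>0$ and $d\ge C_0\delta^{-4}$, a single layer of width $d$ admits a nondegenerate Gaussian noise with range $\kappa\le C_0\sqrt d$ and a vector $\mu\neq0$ with the following properties.*

(a) *For all small $r>0$, Aida diverges on $f_{\mu,r}$, while AdaBelief converges.*

(b) *Aida satisfies (7) on the concave function $-f_{\mu,0}$, whose only stationary points are its global maximizers.*

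*Proof.* Multiplying the noise and $\mu$ by a positive number, and $\epsilon$ by its square, changes neither $h$ nor $\kappa$. We may therefore choose $\bar\epsilon$ freely.

Write $d=N+3$ and let $\rho,\tau\in(0,1)$. Let $z[1],z[2],z[3],\zeta_1,\dots,\zeta_N$ be independent standard Gaussians. Define the quiet coordinates and $\bar\epsilon$ by

$$z[3+k]=\frac{\tau}{\sqrt N}\Big(\rho z[1]+\sqrt{1-\rho^2}\,\zeta_k\Big),\qquad\bar\epsilon=\frac\tau N.$$

The covariance is positive definite, $\sigma^2=3+\tau^2$, and $\kappa\le\sqrt N/\tau$. Consider gradients

$$\mu=a\,\big(1,0,0,\nu/\sqrt N,\dots,\nu/\sqrt N\big),\qquad0<a,\nu\le\tau.$$

*Step 1: reduction to three dimensions.* Let hats refer to a quiet coordinate. Symmetry of the noise gives

$$\frac{\mathbb E[\hat n_0\hat X_0]}a=\mathbb E\Big[\hat n_0\hat e_0^2\,\frac{w_0(\mu)-w_0(0)}a\Big].\tag{9}$$

We use the elementary bound

$$\angle(x,x+y)\le\pi\min(1,\|y\|/\|x\|).\tag{10}$$

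It bounds the difference quotient in (9) by $C(\|n_0[1{:}3]\|^{-1}+\|z_0[1{:}3]\|^{-1})$, which is square integrable.

The weight is a smooth function of $\|m\|^2$, $\|g\|^2$ and $\langle m,g\rangle$ when $m,g\neq0$. As $\tau\to0$, the contributions of the quiet coordinates to these quantities, and to their derivatives in $a$, tend to zero in probability, uniformly in $N,a,\nu$. The joint law of $\hat n_0$, $\hat e_0$ and the first three coordinates does not depend on these parameters. Hence (9) converges, uniformly in $N,a,\nu$, to

$$J=\mathbb E[\hat n_0\hat e_0^2\,\dot w].$$

Here $\dot w$ is the derivative in $\mu[1]$, at $\mu=0$, of the weight computed from the first three coordinates alone.

*Step 2: the sign of $J$.* Put $\gamma=\sqrt{(1-\beta_1)/(1+\beta_1)}$ and $s_0=\sqrt{(1-\beta_1)/2}$. The vectors

$$Y=\frac{n_0+n_{-1}}{2s_0},\qquad Z=\frac{n_0-n_{-1}}{2s_0\gamma}$$

are independent with law $N(0,\Sigma)$, and

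$$n_0=s_0(Y+\gamma Z),\qquad z_0=s_0(Y+Z/\gamma),\qquad e_0=s_0(\gamma-1/\gamma)Z.$$

Adding $\mu$ to both $n_0$ and $z_0$ shifts $Y$ by $\mu/s_0$ and leaves $Z$ unchanged.

Now restrict $Y$ and $Z$ to their first three entries, and write $Y_1,Z_1$ for their first entries. The three-dimensional weight is

$$\Omega(Y,Z)=\left(1-\frac{(1-\gamma^2)^2\big(\|Y\|^2\|Z\|^2-\langle Y,Z\rangle^2\big)}{\|Y+\gamma Z\|^2\,\|\gamma Y+Z\|^2}\right)^K.\tag{11}$$

Given these entries, the conditional mean of $\hat n_0\hat e_0^2$ is a positive constant times

$$\rho(1-\rho^2)(Y_1+3\gamma Z_1)+\rho^3(Y_1+\gamma Z_1)Z_1^2.$$

The function $\Omega$ is bounded and smooth along almost every line in the $Y_1$ direction, and its derivative is square integrable. Gaussian integration by parts therefore shows that $J$ is a positive constant times

$$\rho\,\mathbb E\big[(Y_1^2-1+3\gamma Y_1Z_1)\,\Omega\big]+O(\rho^3).\tag{12}$$

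The function $\Omega$ is invariant under joint rotations, under exchange of $Y$ and $Z$, and under joint scaling. Consequently

$$\mathbb E[Y_1^2\Omega]=\tfrac16\mathbb E[(\|Y\|^2+\|Z\|^2)\Omega]=\mathbb E\Omega.$$

The expectation in (12) thus equals $\gamma\,\mathbb E[\langle Y,Z\rangle\Omega]$. If $\langle Y,Z\rangle>0$, replacing $Z$ by $-Z$ decreases both factors in the denominator of (11) and preserves the numerator. Hence $\Omega(Y,Z)>\Omega(Y,-Z)$ almost surely on this event, and $\mathbb E[\langle Y,Z\rangle\Omega]>0$. Fix $\rho$ small enough that $J>0$.

*Step 3: the bias.* For a quiet coordinate $i$ we have $b[i]=\mathbb E[\hat n_0(\tau^{-1}+\hat V_0)^{-1/2}]$. The function

$$\psi(x)=(\tau^{-1}+x)^{-1/2}+\tfrac12\tau^{3/2}x$$

satisfies the hypothesis of Lemma 2(b) with $M=C\tau^{5/2}$. Together with (6) and Step 1, this gives, for small $\tau$,

$$b[i]\le-\tfrac14J\tau^{3/2}\delta a+C\tau^{5/2}\delta a.$$

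Fix $\tau$, depending only on $\beta_1$ and $K$, so that $b[i]\le-c_1\delta a$ for some $c_1\in(0,\tau]$.

*Step 4: ascent.* Lemma 2(a) and (8) give $|h(\mu)[1]|\le Ca$. Every quiet coordinate has $p[i]\le\sqrt{N/\tau}$. Therefore

$$\langle\mu,h(\mu)\rangle\le a^2\Big(C+\sqrt N\big(\nu^2/\sqrt\tau-c_1\delta\nu\big)\Big).$$

Choose $\nu=c_1\sqrt\tau\,\delta/2$. The bracket becomes $C-\frac14c_1^2\sqrt\tau\,\delta^2\sqrt N$, which is at most $-1$ if $C_0$ is large enough.

This holds for every $a\in(0,\tau]$. Fix $\mu$ by taking $a=\tau$. Since $h$ is odd,

$$\langle\lambda\mu,h(\lambda\mu)\rangle\le-\tau^2\lambda^2\qquad\text{for all }|\lambda|\le1.$$

Part (a) follows from Lemma 1(b) and Proposition 1. Every gradient of $-f_{\mu,0}$ has the form $\lambda\mu$ with $|\lambda|\le1$, so part (b) follows from Lemma 1(a). ∎

**Remark 1.** Adam's mean update cannot point uphill under Gaussian noise. Its denominator in coordinate $i$ depends only on the magnitudes $|g_t[i]|$. Given $|g_t[i]|=x$, the mean of $g_t[i]$ is $x\tanh(\mu[i]x/\sigma_i^2)$, which has the sign of $\mu[i]$.

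## IV. Convergence Analysis

We now show that neither the width nor the range in Theorem 2 can be reduced by more than a constant factor. We do not assume convexity, bounded iterates or monotone $v_t$.

**Theorem 3.** *Let $\xi=0$ and let the noise be nondegenerate Gaussian. There is $c_0=c_0(\beta_1,K)>0$ with the following property. If the width $d_l$ and range $\kappa_l$ of every layer satisfy*

$$\min\big(\kappa_l,\sqrt{d_l}\big)\le c_0(1-\beta_2)^{-2},\tag{13}$$

*then Aida converges on every regular function that is bounded below.*

*Proof.* The mean update of a layer depends only on that layer's gradient and noise law. It suffices to treat one layer, of width $d$ and range $\kappa$. Put

$$Q=\sum_i\bar p_i\,\mu[i]^2,\qquad\Gamma=\sum_i\frac{\bar p_i}{\bar p_{\min}}\cdot\frac{\sigma_i^2}{\sigma^2}.$$

We have $\|\mu\|^2\le Q/\bar p_{\min}$. By (8) and the Cauchy–Schwarz inequality,

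$$|\langle\mu,b(\mu)\rangle|\le C\delta\,\frac{\|\mu\|}{\sigma}\sum_i|\mu[i]|\,\bar p_i\sigma_i\le C\delta\sqrt\Gamma\,Q.$$

Clearly $\Gamma\le\kappa$. Also $\bar p_i/\bar p_{\min}\le\sigma_{\max}/\sigma_i$, which gives $\Gamma\le\sigma_{\max}\sum_i\sigma_i/\sigma^2\le\sqrt d$. By Lemma 2(a) and (13),

$$\langle\mu,h(\mu)\rangle\ge\big(c-C\sqrt{c_0}\big)Q\ge\tfrac c2\,\bar p_{\min}\|\mu\|^2$$

when $c_0$ is small. Sum over the layers and apply Lemma 1(a). ∎

**Remark 2.** As observed in [3], $\epsilon$ limits the range. In our notation, $\kappa^2\le1+\delta\sigma_{\max}^2/\epsilon$. For small $\delta$, the condition $\epsilon\ge C\delta^5\sigma_{\max}^2$ therefore implies (13) at every width. The narrowest example of Theorem 2 has $\epsilon\ge c\,\delta^5\sigma_{\max}^2$, so this order is also optimal.

**Remark 3.** Suppose that the weight in (4) is replaced by $W(\cos^2\angle)$, where $W:[0,1]\to[0,1]$ is $C^2$ and strictly increasing, with $W(x)\ge cx^K$. The proofs of Theorems 2 and 3 use only these properties. Every such rule has the same thresholds, with constants that also depend on $W$.

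## V. Conclusions

Under symmetric noise, AdaBelief's mean update is a positively rescaled gradient. An even number of mutual projections destroys this property, already in two dimensions. For exact projections and Gaussian noise, divergence first becomes possible at width $\Theta((1-\beta_2)^{-4})$ and stepsize range $\Theta((1-\beta_2)^{-2})$. A sufficiently small range thus protects Aida, and what it protects against is a bias introduced by the projections themselves.

These are worst-case results and do not dispute the experiments in [3]. We have not estimated the constants, and odd $K$ remains open.

## Appendix A: Proof of Lemma 1

Unrolling (1) gives

$$u_t=\frac{m_t}{1-\beta_1^t}\,\phi\Big(\frac{\delta}{1-\beta_2^t}\sum_{s=1}^t\beta_2^{t-s}\Psi(m_s,g_s)\Big),\qquad\Psi(m,g)=\big(m^{(K)}-g^{(K)}\big)^2.$$

The function $\phi$ is bounded and Lipschitz, and $\|\Psi(m,g)\|\le(\|m\|+\|g\|)^2$. Primes denote the frozen process: $m_t'=\mu+n_t$, $g_t'=\mu+z_t$ and $u_t'=m_t'\phi(V_t)$.

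**(a)** Let $k=3$ if $K=0$, and let $k$ be arbitrarily large in the Gaussian case. The updates $u_t$ are bounded in $L^k$. Write $\mu_t=\nabla f(\theta_{t-1})$.

For large $t$, choose $\ell=O(\log t)$ with $\max(\beta_1,\beta_2)^\ell\le1/t$. Put $t_0=t-2\ell$ and $\mu=\mu_{t_0+1}$. Build the frozen process at $\mu$ from the actual noise after $t_0$ and independent copies up to $t_0$. Given the actual history up to $t_0$, the mean of $u_t'$ is $h(\mu)$.

The gradient is Lipschitz. Hence, for $t-\ell\le s\le t$, the error

$$\Delta_s=\|m_s-m_s'\|+\|g_s-g_s'\|$$

has $L^k$ norm $O(\eta_t\log t)$. If $K=0$, or if a layer has width one, the weight (4) is almost surely $1$. In the remaining layers, (10) bounds the change of weight by

$$C\Delta_s\big(\|m_s'\|^{-1}+\|g_s'\|^{-1}\big),$$

with norms taken in the layer. These inverse norms are bounded in $L^{3/2}$, because the vectors have uniformly bounded conditional densities in dimension at least two.

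Terms older than $t-\ell$ and the bias corrections contribute $O(1/t)$. Hölder's inequality now gives $\mathbb E\|u_t-u_t'\|=O(\eta_t\log t)$. Consequently

$$\mathbb E\langle\mu_t,u_t\rangle=\mathbb E\langle\mu,h(\mu)\rangle+O(\eta_t\log t),\qquad\mathbb E\|\mu\|^2=\mathbb E\|\mu_t\|^2+O(\eta_t\log t).$$

Smoothness also gives

$$\mathbb Ef(\theta_t)=\mathbb Ef(\theta_{t-1})-\eta_t\mathbb E\langle\mu_t,u_t\rangle+O(\eta_t^2).$$

Sum over $t$. Under either hypothesis on $f$ and $h$, we obtain $\sum_{t\le T}\eta_t\mathbb E\|\mu_t\|^2=O(\log^2T)$. Since $\eta_t\ge\eta/\sqrt T$, this proves (7).

**(b)** Choose $R$ so that $\|\nabla f_{\mu,r}(\theta)-\mu\|\le2r$ on the half-space $\langle\mu,\theta\rangle\ge R$. Drive the algorithm and the frozen process with the same noise. While the iterates remain in this half-space,

$$\|g_t-g_t'\|\le2r,\qquad\|m_t-m_t'\|\le2r+\beta_1^t\|m_0'\|.$$

Define

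$$D_t=\sup_{\|x\|,\|y\|\le3r}\|\Psi(m_t'+x,g_t'+y)-\Psi(m_t',g_t')\|.$$

The map $\Psi$ is continuous where both arguments are nonzero. By dominated convergence, $D_0\to0$ in $L^2$ as $r\to0$. Until the iterates leave the half-space,

$$\|u_t-u_t'\|\le Cr+C\|m_t'\|\sum_{j\ge0}\beta_2^jD_{t-j}+o(1).$$

The last term accounts for initialization and bias correction. It can be bounded in terms of the noise alone, by an exponentially small factor times quantities of almost surely polynomial growth. The other terms form a stationary ergodic sequence whose mean tends to zero with $r$.

For small $r$, the ergodic theorem therefore gives $-\langle\mu,u_t\rangle\ge A_t$, where $A_t$ depends only on the noise and its averages converge almost surely to a positive constant. Put $S_T=\sum_{t\le T}A_t/\sqrt t$ and $S_0=0$. Summation by parts shows that $S_T/\sqrt T$ has a positive limit, so $\inf_TS_T$ is finite. On the event

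$$\inf_TS_T\ge-(\langle\mu,\theta_0\rangle-R)/\eta,$$

induction gives $\langle\mu,\theta_T\rangle\ge\langle\mu,\theta_0\rangle+\eta S_T\ge R$ for all $T$. The probability of this event tends to one, as required. ∎

## Appendix B: Proof of Lemma 2

We use two published inequalities.

- **Carbery and Wright [10].** A nonzero polynomial $P$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|P|\le x\,\mathbb E|P|)\le C\sqrt x$ with an absolute constant. In particular,
$$\mathbb E|P|^{-1/3}\le C(\mathbb E|P|)^{-1/3}.\tag{14}$$
- **Chen, Dafnis and Paouris [11, Theorem 1(i)].** Let $G_1,\dots,G_N$ be centered jointly Gaussian vectors. Suppose that their joint covariance is at most $D$ times its block diagonal part, in the semidefinite order. Then, for nonnegative measurable $F_j$,
$$\mathbb E\prod_jF_j(G_j)\le\prod_j\big(\mathbb EF_j(G_j)^D\big)^{1/D}.\tag{15}$$

**Step 1: negative moments.** Let $V^\ast$ be the series defining $\hat V_t$ with at most three terms deleted. We claim that, for every $k>0$,

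$$\mathbb E(V^\ast)^{-k}\le C_k,\tag{16}$$

uniformly in $\mu$, $\Sigma$ and $\beta_2$.

The quadratic $\langle\mu+n_0,\mu+z_0\rangle$ has mean $\|\mu\|^2+(1-\beta_1)\sigma^2$. The product $\|\mu+n_0\|\|\mu+z_0\|$ has mean at most $\|\mu\|^2+\sigma^2$. Also $\mathbb E\hat e_0^2=2\beta_1^2/(1+\beta_1)$. Applying Hölder's inequality and (14) to these three factors of (4) gives

$$\mathbb E\hat X_0^{-\alpha}\le C,\qquad\alpha=1/(18K).$$

Each $\hat X_s$ is a function of $G_s=(n_{s-1},n_s)$. The scalar filter defining $n_s$ has spectral density between $(1-\beta_1)^2/(1+\beta_1)^2$ and $1$, and each $n_s$ occurs in two blocks. Thus (15) applies to any finite set of distinct blocks with $D=2(1+\beta_1)^2/(1-\beta_1)^2$.

Let $N=\lceil\max(1/\delta,Dk/\alpha)\rceil$, and let $I$ contain the $N$ latest undeleted indices. Since $\beta_2\ge1/2$, their weights in $V^\ast$ are at least $c_k/N$. The arithmetic–geometric mean inequality, (15) and Jensen's inequality give

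$$\mathbb E(V^\ast)^{-k}\le C_k\,\mathbb E\prod_{s\in I}\hat X_s^{-k/N}\le C_k\big(\mathbb E\hat X_0^{-Dk/N}\big)^{N/D}\le C_k\big(\mathbb E\hat X_0^{-\alpha}\big)^{k/\alpha}.$$

This proves (16). It follows that $p[i]\le\min(\bar\epsilon^{-1/2},C/\sigma_i)\le C\bar p_i$. Conversely, $\mathbb E\hat V_0\le C$ and convexity of $\phi$ give $p[i]\ge c\bar p_i$. This proves (a).

**Step 2: extracting the factor $\delta$.** The noise $z_0$ is centered and independent of the past. By stationarity, $\mathbb E[\hat n_0\psi(\hat V_{-1})]=\beta_1\mathbb E[\hat n_0\psi(\hat V_0)]$. Therefore

$$(1-\beta_1)\,\mathbb E[\hat n_0\psi(\hat V_0)]=\mathbb E[\hat n_0F(\hat X_0,\hat V_{-1})],\qquad F(x,v)=\psi(\beta_2v+\delta x)-\psi(v).\tag{17}$$

Put $y=v+\delta(x-v)$, which lies in $[v/2,x+v]$. Then $\partial_xF=\delta\psi'(y)$ and $\partial_vF=\psi'(y)-\psi'(v)-\delta\psi'(y)$, so

$$\|\nabla F(x,v)\|\le CM\delta(1+x+v)^2(1+v^{-3}).$$

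At $\mu=0$, both sides of (17) vanish by symmetry. Subtract this case and apply the mean value theorem. Set $\pi_0=1$ and $\pi_j=\delta\beta_2^{-j-1}$ for $j<0$, so that $\sum_{j\le0}\pi_j=2$. We obtain

$$|\mathbb E[\hat n_0\psi(\hat V_0)]|\le CM\delta\sum_{j\le0}\pi_j\,\mathbb E\big[B_j\,|w_j(\mu)-w_j(0)|\big],$$

where

$$B_j=|\hat n_0|\,\hat e_j^2\Big(1+\sum_{s\le0}\pi_s\hat e_s^2\Big)^2\Big(1+\hat V_{-1}(\mu)^{-3}+\hat V_{-1}(0)^{-3}\Big).$$

By (16), every fixed moment of $B_j$ is bounded. Rescale so that $\sigma=1$. It remains to prove

$$\mathbb E\big[B_j\,|w_j(\mu)-w_j(0)|\big]\le C\|\mu\|.\tag{18}$$

For width one the left side is zero, so assume that the width is at least two.

**Step 3: sensitivity of the weight.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, which sum to one.

*Case $\lambda_1\le1/3$.* By concavity of the logarithm,

$$\mathbb E\|z_j\|^{-2}=\int_0^\infty\prod_k(1+2s\lambda_k)^{-1/2}\,ds\le\int_0^\infty(1+2s/3)^{-3/2}\,ds=3.$$

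The law of $n_j$ is that of a constant multiple of $z_j$. By (10),

$$|w_j(\mu)-w_j(0)|\le C\|\mu\|\big(\|n_j\|^{-1}+\|z_j\|^{-1}\big).$$

The Cauchy–Schwarz inequality gives (18).

*Case $\lambda_1>1/3$.* Let $q$ be a unit eigenvector for $\lambda_1$. Put $x=\langle q,n_j\rangle$ and $y=\langle q,z_j\rangle$. Let $x_\perp$ and $y_\perp$ be the lengths of the parts of $n_j$ and $z_j$ orthogonal to $q$. Let $\mathcal G$ be generated by all noise components orthogonal to $q$, together with $\langle q,n_s\rangle$ for $s\notin\{j-1,j\}$.

The process $\langle q,n_s\rangle$ is a Gaussian Markov chain independent of the orthogonal components. Thus

$$\zeta=(x,y)-\mathbb E[(x,y)\mid\mathcal G]$$

is Gaussian and independent of $\mathcal G$, with covariance between $cI$ and $CI$.

Since $\lambda_1q[i]^2\le\sigma_i^2$, every $\hat n_s$ and $\hat e_s$ differs from its conditional mean by at most $C\|\zeta\|$. All the $\hat X_s$ except those with $s\in\{j-1,j,j+1\}$ are $\mathcal G$-measurable. Deleting these three terms from the denominators in $B_j$ and using (16), we get

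$$B_j\le B_j'(1+\|\zeta\|)^7,$$

where $B_j'$ is $\mathcal G$-measurable and $\mathbb E(B_j')^2\le C$.

The first derivative of $\cos^{2K}$ is bounded by $2K|\sin|$, and its second derivative is bounded. Moreover, $|\sin\angle(n_j,z_j)|\le x_\perp/\|n_j\|+y_\perp/\|z_j\|$. Taylor's formula and (10) therefore bound $|w_j(\mu)-w_j(0)|$ by a constant times

$$\|\mu\|\Big(\frac{x_\perp}{\|n_j\|}+\frac{y_\perp}{\|z_j\|}\Big)\Big(\frac1{\|n_j\|}+\frac1{\|z_j\|}\Big)+\min\Big(1,\frac{\|\mu\|^2}{x^2}\Big)+\min\Big(1,\frac{\|\mu\|^2}{y^2}\Big).$$

The density of $\zeta$ times $(1+\|\zeta\|)^7$ is at most $Ce^{-c\zeta[1]^2}e^{-c\zeta[2]^2}$. We integrate against this bound using

$$\int_{\mathbb R}\min\Big(1,\frac{\|\mu\|^2}{x^2}\Big)dx=4\|\mu\|,\qquad\int_{\mathbb R}\frac{x_\perp\,dx}{x^2+x_\perp^2}=\pi,$$

$$\frac{x_\perp}{\|n_j\|\|z_j\|}\le\Big(\frac{x_\perp}{y_\perp}\Big)^{1/4}|x|^{-1/4}|y|^{-3/4},$$

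and the same facts with $x$ and $y$ exchanged. The two singular powers have bounded integrals against every translate of the Gaussian bound. Hence

$$\mathbb E\big[(1+\|\zeta\|)^7|w_j(\mu)-w_j(0)|\;\big|\;\mathcal G\big]\le C\|\mu\|\Big(1+\Big(\frac{x_\perp}{y_\perp}\Big)^{1/4}+\Big(\frac{y_\perp}{x_\perp}\Big)^{1/4}\Big).$$

Finally, $x_\perp^2$ and $y_\perp^2$ are quadratic polynomials whose means have ratio $(1-\beta_1)/(1+\beta_1)$. Hölder's inequality and (14) give

$$\mathbb E(x_\perp/y_\perp)^{1/2}\le(\mathbb Ex_\perp^2)^{1/4}\big(\mathbb Ey_\perp^{-2/3}\big)^{3/4}\le C,$$

and likewise for the reciprocal. The Cauchy–Schwarz inequality proves (18), and hence (b). ∎

## References

[1] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[2] J. Zhuang et al., "AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients," NeurIPS, 2020.

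[3] G. Zhang, K. Niwa and W. B. Kleijn, "A DNN optimizer that improves over AdaBelief by suppression of the adaptive stepsize range," arXiv:2203.13273, 2022.

[4] S. J. Reddi, S. Kale and S. Kumar, "On the convergence of Adam and beyond," ICLR, 2018.

[5] S. Heilman and S. Mohanty, "On the convergence of Adam, revisited," arXiv:2607.03519, 2026.

[6] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun, "Adam converges without any modification on update rules," arXiv:2603.02092, 2026.

[7] S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger, "Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer," arXiv:2511.06675, 2025.

[8] S. Dereich and A. Jentzen, "Convergence rates for the Adam optimizer," arXiv:2407.21078, 2024.

[9] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[10] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

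[11] W.-K. Chen, N. Dafnis and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015; arXiv:1306.2410.
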